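# A sharp approximation threshold for static load balancing across Klimov networks

Claude

*Autonomous unpublished manuscript*

**Summary.** Poisson streams are to be split among stations, each a single-server Klimov network which is scheduled optimally. The problem is known to be convex when the streams have no feed-back and share a service rate at each station. We measure the departure from this case by the *dispersion* κ: roughly, the largest factor by which a feasible change of routing can alter the mean residual work of the routed traffic at a priority level of a station. A convex program gives a performance guarantee arbitrarily close to $K(\kappa)=(1+\sqrt\kappa)^2/(4\sqrt\kappa)$. For every κ > 1, no polynomial time algorithm has a guarantee below $K(\kappa)$ unless P = NP. This lower bound uses feed-back and station-dependent parameters. It also holds for two classes on identical stations without feed-back if linear side-constraints are allowed. With neither feed-back nor side-constraints, a guarantee of $\kappa^{1/4-\varepsilon}$ remains NP-hard for large κ, even with only two service rates at each station.

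*Keywords*: Achievable region; Convex programming; Hardness of approximation; Klimov network; Load balancing; Performance guarantee

## 1. Introduction

In a distributed service system, work must be allocated to stations and then scheduled within each of them. Ross and Yao (1991) proposed treating the two decisions together, with static allocation and dynamic scheduling. In Section 4 of Dacre *et al.* (1999) this programme was pursued for stations which are Klimov networks. The achievable region approach solves the scheduling problem exactly, and what remains is to minimize a sum of explicit functions of the offered loads.

Dacre *et al.* showed that these functions are convex in increasing directions. They are fully convex if there is one routed class, or if the routed classes have no feed-back and a common service rate (their theorem 4). Outside these cases convexity can fail. The authors nevertheless found that it often nearly holds, and that a heuristic designed for convex costs performs well numerically. This invites the question of how much can be guaranteed by *any* efficient method once the hypothesis of their theorem 4 is relaxed.

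We answer the question in terms of a parameter κ, the dispersion, which equals 1 under that hypothesis. When the routed classes have no feed-back, it is at most the largest ratio of two of their service rates at a station. Write

$$K(\kappa)=\frac{(1+\sqrt\kappa)^2}{4\sqrt\kappa}. \tag{1}$$

Our results are as follows, the last two under the assumption that P ≠ NP.

(a) A convex program yields a routing whose cost is at most $(1+\varepsilon)K(\kappa)$ times the optimum (theorem 1).

(b) For every κ > 1, no polynomial time algorithm improves on the constant $K(\kappa)$ for networks of Klimov stations (theorem 3). The same holds for two exponential classes on identical stations if the routing is subject to linear side-constraints (theorem 2).

(c) Without feed-back, dedicated traffic or side-constraints, the factor $\kappa^{1/4-\varepsilon}$ cannot be guaranteed for large κ (theorem 4). Thus one service rate per station gives a convex problem, whereas two permit no constant guarantee at all.

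Structural results on static multiclass routing are given by Borst (1995), Sethuraman and Squillante (1999) and Dacre and Glazebrook (2002). Exact minimization of a general sum of linear ratios is NP-hard; see Matsui (1996) and Freund and Jarre (2001). We know of no earlier result on the hardness of approximating the load balancing problem.

Several of our tools are borrowed. The inequality behind (a) is that of Kantorovich (1948), and the square-root allocation of spare capacity goes back to Kleinrock (1964). Testing a projection game by random partitions of its labels follows Feige (1998); Paccagnan and Gairing (2021) used related ideas to obtain sharp thresholds for atomic congestion games. Theorem 2 is akin to the hardness of norm maximization over polytopes (Brieden, 2002). The flow pattern in Section 5 adapts reductions for fixed cost flows (Even *et al.*, 2005). The main new device, in Section 4.3, makes each priority level of a station carry out a separate test with its own supply of spare capacity.

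Section 2 describes the model and a two-class example from which the constant (1) emerges. Section 3 gives the guarantee, and Sections 4 and 5 the lower bounds. Section 6 indicates what is left open.

## 2. The load balancing problem

### 2.1. The cost at a single station

We use the model of Dacre *et al.* (1999), Section 4.2, which is based on Klimov (1974). A station has one server and a set of classes $E=D\cup G$. The *generic* classes $G$ are common to the network and the *dedicated* classes $D$ are local. Class $i$ has Poisson arrivals of rate $\lambda_i\ge0$, exponential service of rate $\mu_i$ and holding cost rate $c_i>0$. After service, a class $i$ customer joins class $j$ at the same station with probability $p_{ij}$ and otherwise leaves. Every customer eventually leaves. Scheduling is non-anticipative, non-idling and pre-emptive. All parameters may depend on the station.

Let $\rho_i$ be the load of class $i$, including customers who reach it by feed-back. It is linear in the arrival rates, and the station is stable if $\sum_i\rho_i<1$. For $S\subseteq E$, define

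$$V_i^S=\mu_i^{-1}+\sum_{j\in S}p_{ij}V_j^S\quad(i\in S),\qquad V_i^S=0\quad(i\notin S).$$

If $N_i$ is the number of class $i$ customers present, then $\sum_iV_i^SN_i$ is the *$S$-work*. We quote the conservation laws for a stable station (Bertsimas and Niño-Mora, 1996; Glazebrook and Niño-Mora, 2001). Under every control the mean $S$-work is at least

$$b(S)=\frac{\sum_{i\in S}\rho_iV_i^S}{1-\sum_{i\in S}\lambda_iV_i^S}, \tag{2}$$

with equality when $S$ has priority over its complement. As a check on equation (2), note that under such a control the $S$-work, while positive, has downward drift equal to the denominator. Its squared jumps accrue at a mean rate equal to twice the numerator.

Every positive cost vector has a unique representation

$$c_i=\sum_{j=1}^J y_jV_i^{S_j},\qquad \emptyset\ne S_1\subsetneq\dots\subsetneq S_J=E,\quad y_j>0. \tag{3}$$

To obtain it, subtract the largest multiple of $V^E$ which leaves $\mathbf c$ non-negative, pass to the support of the remainder and repeat. This is the adaptive greedy algorithm. We call the $S_j$ the *index sets* and the $y_j$ their *weights*. A single priority order attains the bound (2) for all the index sets, so the minimized cost is

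$$Z^{\rm OPT}=\sum_{j=1}^J y_j\,b(S_j). \tag{4}$$

We shall also use this in reverse, choosing the sets and weights first and letting equation (3) define the holding costs.

### 2.2. Routings and dispersion

There are $M$ stations, and each generic class has a given positive total arrival rate. A *routing* $\Lambda=(\lambda_{gm})$ divides these rates among the stations. It is *feasible* if every station is stable. When we say that there are *side-constraints*, a feasible routing must also satisfy a given system of non-strict linear inequalities. The problem is to attain

$$Z^*=\inf_{\Lambda\text{ feasible}}Z(\Lambda),\qquad Z(\Lambda)=\sum_{m=1}^M Z_m^{\rm OPT}(\boldsymbol\lambda_m).$$

The data are rational numbers written in binary. An algorithm has *guarantee* $K$ on a family of networks if, for each member which has a feasible routing, it returns one of cost at most $KZ^*$.

Fix a station and an index set $S$. Separating the dedicated arrivals from the generic ones in equation (2) gives

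$$b(S)=\frac{A_0+A}{\sigma-R}. \tag{5}$$

Here $A_0\ge0$ and $\sigma\le1$ are constants, while $A$ and $R$ are linear forms in $\boldsymbol\lambda_m$ with non-negative coefficients. Under a feasible routing $R<\sigma$.

*Definition 1.* A network has *dispersion at most κ* if, for each station and each of its index sets, there is an $h>0$ such that

$$hR\le A\le\kappa hR\qquad\text{under every feasible routing.} \tag{6}$$

If feed-back never leads into $S$ from outside, then $A/R=\mathbb E(Y^2)/\{2\mathbb E(Y)\}$, where $Y$ is the service that a generic arrival requires within $S$. This is the mean residual work of the Pollaczek–Khinchine formula. If there is no feed-back to or from generic classes, then

$$A=\sum_{g\in G\cap S}\lambda_{gm}\mu_{gm}^{-2},\qquad R=\sum_{g\in G\cap S}\lambda_{gm}\mu_{gm}^{-1}.$$

The dispersion is then at most $\max_{m,g,g'}\mu_{gm}/\mu_{g'm}$, whatever the holding costs and the dedicated traffic.

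### 2.3. Example

We shall repeatedly use the Cauchy–Schwarz inequality in the form

$$\sum_m\frac{A_m}{s_m}\ge\frac{(\sum_m\sqrt{A_m})^2}{\sum_m s_m}, \tag{7}$$

with equality when $s_m$ is proportional to $\sqrt{A_m}$.

Take $M$ identical stations with no dedicated traffic or feed-back. There is a *long* class of mean service time κ and a *short* class of mean 1, with $c_g=1/\mu_g$. The only index set is $E$. A station with long load $x$, short load $z$ and slack $s=1-x-z$ has cost

$$\frac{\kappa x+z}{s}=\frac{1+(\kappa-1)x}{s}-1.$$

Fix $\gamma\in(0,1)$ and a small η > 0. Let the total long load be $(1-\eta)\gamma M$ and the total slack be $\eta^2M$. Suppose that station $m$ receives long load $(1-\eta)X_m$ with $X_m\in[0,1]$, and put $H_m=1+(\kappa-1)X_m$. The slacks which give equality in inequality (7) are at most $\eta^2\sqrt\kappa\le\eta$, so the short class can be routed to produce them. The least cost compatible with the $X_m$ is therefore

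$$\frac M{\eta^2}\Big\{\Big(\frac1M\sum_m\sqrt{H_m}\Big)^2+O(\eta)\Big\}. \tag{8}$$

Under an even split $X_m\equiv\gamma$. If $\gamma M$ is an integer we may instead segregate the classes, taking $X_m\in\{0,1\}$. The averages of $\sqrt{H_m}$ in these two cases are respectively

$$\Theta_0=\{1+\gamma(\kappa-1)\}^{1/2},\qquad\Theta_1=1+\gamma(\sqrt\kappa-1). \tag{9}$$

When $\gamma=1/(1+\sqrt\kappa)$ we have $\Theta_0^2=\sqrt\kappa$ and $\Theta_1=2\sqrt\kappa/(1+\sqrt\kappa)$, so that $\Theta_0^2/\Theta_1^2=K(\kappa)$.

## 3. A convex program and its performance guarantee

The example exhibits the worst failure of convexity that is possible at dispersion κ. To see this, rewrite equation (5) as

$$b(S)=\frac{A_0}{\sigma-R}+\frac A\sigma+\frac{AR}{\sigma(\sigma-R)}.$$

Only the last term can fail to be convex. With $h$ as in definition 1, let $\tilde b(S)$ be the result of replacing $AR$ in that term by

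$$Q=\frac{(A+\sqrt\kappa\,hR)^2}{(1+\sqrt\kappa)^2h}.$$

Let $\tilde Z(\Lambda)$ be the network cost with $\tilde b$ in place of $b$ in equation (4).

*Lemma 1.* If the dispersion is at most κ, then $\tilde Z$ is convex and $\tilde Z\le Z\le K(\kappa)\tilde Z$ on the set of feasible routings.

*Proof.* The square of a linear form divided by a positive affine function is convex, so $\tilde Z$ is convex. By inequalities (6),

$$(1+\sqrt\kappa)^2h\,(AR-Q)=(A-hR)(\kappa hR-A)\ge0.$$

Also $(A+\sqrt\kappa\,hR)^2\ge4\sqrt\kappa\,hAR$, which says that $AR\le K(\kappa)Q$. The other terms are non-negative and $K(\kappa)\ge1$. □

*Theorem 1 (performance guarantee).* Fix κ ≥ 1 and ε > 0. There is a polynomial time algorithm with guarantee $(1+\varepsilon)K(\kappa)$ on networks of dispersion at most κ, with or without side-constraints.

*Proof.* By lemma 1 it suffices to minimize $\tilde Z$ to within a factor $1+\varepsilon$. Let $F$ be the polytope of routings which satisfy any side-constraints and give every station a load of at most 1. A term for which $R$ vanishes on $F$ is constant. For any other term take the largest $h$ with $A\ge hR$ on $F$. This value is found by linear programming and satisfies inequalities (6).

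Write $B$ for a sufficiently large polynomial in the input length. Maximizing the smallest slack gives a routing $\Lambda^0$ with all slacks at least $2^{-B}$. The polytope $(1-\xi)F+\xi\Lambda^0$ consists of feasible routings, and by convexity restriction to it raises the infimum of $\tilde Z$ by at most $\xi\tilde Z(\Lambda^0)$.

The cost at each station is at least $\sum_ic_i\rho_i$, so $\tilde Z\ge2^{-B}$. Hence some ξ of polynomial length makes the relative loss at most ε/3. On the restricted polytope, $\tilde Z$ and its gradient are bounded by numbers of polynomial length. The ellipsoid method (Grötschel *et al.*, 1988) therefore reaches the required accuracy in polynomial time. □

*Corollary 1.* For identical stations without side-constraints and with dispersion at most κ, the even split costs at most $K(\kappa)Z^*$. No smaller constant is valid for all $M$.

*Proof.* We may use the same values of $h$ at every station. Then $\tilde Z$ is convex and symmetric, so the even split minimizes it. Sharpness follows from Section 2.3. □

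For illustration, $K(2)\approx1.03$, $K(4)=1.125$ and $K(10)\approx1.37$. The excess $K(\kappa)-1$ is of second order in $\kappa-1$, whereas expression (47) of Dacre *et al.* (1999), for two stations and two classes, is of first order. This helps to explain the near convexity that they observed.

## 4. The guarantee cannot be improved

We shall construct networks in which it is NP-hard to tell whether the segregation of Section 2.3 is fully available or almost entirely unavailable.

### 4.1. Projection games

A *projection game* consists of a bipartite graph with vertex sets $U$ and $W$, a probability distribution on its edges, a label set $[L]=\{1,\dots,L\}$ and a map $\pi_e:[L]\to[L]$ for each edge. A labelling $(a_u,\ell_w)$ *satisfies* $e=(u,w)$ if $\pi_e(a_u)=\ell_w$. The *value* is the largest probability, over labellings, that a random edge is satisfied. The game is *regular* if the distribution is uniform and the degrees are constant on each side. We quote two results.

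**(H1)** (Arora *et al.*, 1998; Raz, 1998; see Feige (1998) for regularity.) For each δ > 0 there is an $L\ge2$ such that it is NP-hard to distinguish regular games of value 1 from those of value at most δ.

**(H2)** (Minzer and Zheng, 2024.) For each ε > 0, each sufficiently large power $L$ of 2 and each δ′ > 0, it is NP-hard to distinguish games of value at least $1-\delta'$ from those of value at most $L^{\varepsilon-1}$.

Only (H1) is used in this section. Fix a rational κ > 1 and a number $K'<K(\kappa)$. Choose a rational γ close to $1/(1+\sqrt\kappa)$, and then δ > 0, so that $\kappa\sqrt\delta<\Theta_0$ and

$$(\Theta_0-\kappa\sqrt\delta)^2>K'\,\Theta_1^2. \tag{10}$$

Take $L$ from (H1). Let $q$ be the denominator of γ, and let $\chi:\mathbb Z_q\to\{1,\kappa\}$ take the value κ at exactly $\gamma q$ points. For a probability vector β on $[L]$ and $\phi\in\mathbb Z_q^L$, put

$$H(\beta,\phi)=\sum_\ell\beta_\ell\,\chi(\phi_\ell)\in[1,\kappa],\qquad\Theta(\beta)=q^{-L}\sum_\phi\sqrt{H(\beta,\phi)}.$$

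Given probability vectors $t_u$ on $[L]$, $u\in U$, let $\beta_w$ be the average of the image distributions $\pi_et_u$ over the edges $e=(u,w)$ at $w$. Norms are Euclidean.

*Lemma 2.*

(a) If β is a point mass, then $\Theta(\beta)=\Theta_1$.

(b) For every β, $\Theta(\beta)\ge\Theta_0-\kappa\|\beta\|$.

(c) In a regular game of value at most δ, the average of $\|\beta_w\|$ over $W$ is at most $\sqrt\delta$.

*Proof.* Part (a) is immediate. For uniform φ, the variable $H(\beta,\phi)$ has mean $\Theta_0^2$ and variance at most $\kappa^2\|\beta\|^2$. Since $|\sqrt H-\Theta_0|\le|H-\Theta_0^2|$, part (b) follows.

For part (c), draw labels independently from the $t_u$ and the $\beta_w$. A random edge at $w$ is satisfied with probability $\|\beta_w\|^2$. The average of $\|\beta_w\|^2$ is thus at most δ, and Jensen's inequality completes the proof. □

In the rest of this section η is a small positive rational constant. The constants implied by $O(\cdot)$ depend on κ, $q$ and $L$, but not on the game.

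### 4.2. Two classes with side-constraints

*Theorem 2.* Let κ > 1 and $K'<K(\kappa)$. Consider networks of identical stations with side-constraints, no dedicated traffic, no feed-back and two generic classes whose service rates have ratio at most κ. Unless P = NP, no polynomial time algorithm has guarantee $K'$ on this family.

*Proof.* By continuity of $K$ we may take κ to be rational. Given a regular game, use the network of Section 2.3 with one station for each pair $(u,\phi)\in U\times\mathbb Z_q^L$. Require that there be probability vectors $t_u$ such that

$$H_{(u,\phi)}=H(t_u,\phi)\ \text{ for all }u,\phi,\qquad\pi_et_u=\beta_w\ \text{ for all }e=(u,w).$$

These are linear constraints on Λ alone, since they force $t_{ua}=X_{(u,\phi)}$ for any φ with $\chi(\phi_\ell)=\kappa$ precisely at $\ell=a$. They give every $X_{(u,\phi)}$ a value in $[0,1]$, with average γ.

If the game has value 1, the point masses of a perfect labelling satisfy the constraints. Expression (8) and lemma 2, part (a), give $\eta^2Z^*/M\le\Theta_1^2+O(\eta)$.

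If the value is at most δ, then either there is no feasible routing, which linear programming detects, or we argue as follows. Merging co-ordinates of a non-negative vector cannot reduce its norm, so $\|t_u\|\le\|\beta_w\|$ on every edge. Parts (b) and (c) of lemma 2 then give

$$\eta^2Z^*/M\ge(\Theta_0-\kappa\sqrt\delta)^2-O(\eta).$$

For small η, inequality (10) shows that the cost of the routing returned by an algorithm with guarantee $K'$ distinguishes the two cases. □

### 4.3. Klimov networks without side-constraints

We now remove the side-constraints, and so return to the problem as posed by Dacre *et al.* (1999).

*Theorem 3 (optimality of the guarantee).* Let κ > 1 and $K'<K(\kappa)$. Unless P = NP, no polynomial time algorithm has guarantee $K'$ on networks of Klimov stations with dispersion at most κ and no side-constraints.

Our networks will have dispersion at most $\kappa+O(\eta)$. This suffices, because we may run the construction with a slightly smaller rational κ for which $K'<K(\kappa)$ still holds.

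Stability will force the routing to describe probability vectors $t_u$. Rare feed-back into very long service times will make the numerator of each $b(S)$ proportional to one of the quantities $H(\beta_w,\phi)$. Streams of rapidly decreasing rate will allow the slack to be redistributed afresh at each priority level.

Take a regular game with $n=|U|$, in which the vertices of $W$ have degree $d$. Number the pairs $(w,\phi)\in W\times\mathbb Z_q^L$ as $j=1,\dots,T$. Set

$$\theta=\frac\eta n,\qquad\epsilon_j=\theta^{j+1}\ \ (0\le j\le T),\qquad\zeta=\frac{\theta\epsilon_T}{nT},\qquad\lambda_0=\frac{1-\epsilon_0}{n}.$$

For $j=(w,\phi)$ and $m\in\mathbb Z_q$ define

$$k^m_{j,ua}=\frac1d\sum_{e=(u,w)}\chi(\phi_{\pi_e(a)}+m)\in[0,\kappa],\qquad H_{jm}(t)=\sum_{u,a}k^m_{j,ua}t_{ua}.$$

The first sum is over the edges joining $u$ to $w$. If every $t_u$ is a probability vector, then $H_{jm}(t)=H(\beta_w,\phi+m)$, where $m$ is added to each co-ordinate of φ.

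The network is specified as follows.

(i) *Stations.* There is a *hub* $m$ for each $m\in\mathbb Z_q$, with nominal rate 1. There is a *satellite* $(m,u)$ for each $m\in\mathbb Z_q$ and $u\in U$, with nominal rate $\nu=(L-1)\lambda_0+\zeta$.

(ii) *Generic classes.* The *label class* $(m,u,a)$, $a\in[L]$, has arrival rate $\lambda_0$ and is *at home* at hub $m$ and at satellite $(m,u)$. The *filler class* $j$, $1\le j\le T$, has arrival rate $q(\epsilon_{j-1}-\epsilon_j)$ and is at home at every hub. A class is served at the nominal rate where it is at home, and at half that rate elsewhere.

(iii) *Feed-back.* Each hub has dedicated classes $d_1,\dots,d_T$ with no external arrivals. Class $d_j$ has mean service time $\tau_j=\theta^{-j}/(\lambda_0\zeta)$. A class $(m,u,a)$ customer who completes service at hub $m$ joins $d_j$ with probability $k^m_{j,ua}\zeta/\tau_j$. These probabilities sum to at most $\kappa T\zeta<1$. There is no other feed-back.

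(iv) *Costs.* At a hub, the index set $S_j$ consists of all label classes, the fillers $1,\dots,j$ and the classes $d_1,\dots,d_j$. Its weight is $y_j=\theta^j\epsilon_j/(qT)$. A satellite has the single index set $G$, with weight $\eta\zeta/n$.

Since $T=|W|q^L$, the description has polynomial length.

For a routing, let $t^m_{ua}$ be the fraction of class $(m,u,a)$ which is sent to hub $m$. Let $A_{jm}$ and $s_{jm}$ be the numerator and denominator in equation (2) for $S_j$ at hub $m$.

*Lemma 3.* Under every feasible routing the following statements hold.

(a) $\sum_at^m_{ua}=1+O(\eta)$ for all $m$ and $u$.

(b) $\theta^jA_{jm}=H_{jm}(\bar t^m)+O(\eta)$ for all $j$ and $m$, where $\bar t^m_u$ is $t^m_u$ normalized to sum to 1.

(c) $\sum_ms_{jm}\le(1+\theta)q\epsilon_j$ for all $j$.

Consequently the network has dispersion at most $\kappa+O(\eta)$.

*Proof.* The nominal rates sum to $q+qn\nu$ and the generic arrival rates to $qnL\lambda_0+q(\epsilon_0-\epsilon_T)$. The difference is

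$$q\epsilon_T+qn\zeta\le2q\theta^2. \tag{11}$$

A customer away from home uses twice the nominal capacity of a customer at home. Hence the difference (11) is the sum of three non-negative terms: the unused nominal capacity, the total rate of traffic sent away from home and the load of the dedicated classes. Each is at most $2q\theta^2$.

Stability of satellite $(m,u)$ now gives $\lambda_0(L-\sum_at^m_{ua})-2q\theta^2<\nu$, so

$$\sum_at^m_{ua}\ge1-O(n\theta^2)=1-O(\eta^2/n).$$

Stability of hub $m$ gives $\sum_{u,a}t^m_{ua}<1/\lambda_0\le n+2\eta$. Subtracting the lower bounds for the other $n-1$ vertices proves part (a).

At hub $m$, class $d_i$ has load $\lambda_0\zeta H_{im}(t^m)$. For $i\le j$ its value of $V^{S_j}$ is $\tau_i$, so it contributes $\theta^{-i}H_{im}(t^m)$ to $A_{jm}$. Every generic class has $V^{S_j}\le2$, and these classes have total load below 1. Thus

$$0\le A_{jm}-\sum_{i=1}^j\theta^{-i}H_{im}(t^m)\le2.$$

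By part (a), $H_{im}(t^m)=H_{im}(\bar t^m)+O(\eta)$, with $H_{im}(\bar t^m)\in[1,\kappa]$. Multiplication by $\theta^j$ gives part (b).

The generic classes in $S_j$ have total rate $qnL\lambda_0+q(\epsilon_0-\epsilon_j)$, of which the satellites take less than $qn\nu$. The hubs therefore receive at least $q(1-\epsilon_j)-qn\zeta$. Each such arrival has $V^{S_j}\ge1$, which proves part (c).

For the dispersion, note that $A_0=0$ and $\sigma=1$ throughout. At a hub, part (c) gives $R=1-s_{jm}=1-O(\eta)$. By part (b), $\theta^jA/R$ then lies between $1-O(\eta)$ and $\kappa+O(\eta)$. At a satellite, the bound (11) and $\nu\ge\lambda_0$ show that the load is $1-O(\eta)$, of which $O(\eta)$ comes from traffic away from home. Hence $\nu A/R=1+O(\eta)$ there. □

*Proof of theorem 3.* Suppose first that the game has value at most δ, and take any feasible routing. Ignore the cost at the satellites. Inequality (7) and lemma 3, part (c), give

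$$Z\ge\sum_jy_j\sum_m\frac{A_{jm}}{s_{jm}}\ge\frac1{(1+\theta)T}\sum_j\Big\{\frac1q\sum_m\sqrt{\theta^jA_{jm}}\Big\}^2.$$

By Jensen's inequality and lemma 3, part (b),

$$Z\ge\Big\{\frac1q\sum_m\frac1T\sum_j\sqrt{H_{jm}(\bar t^m)}\Big\}^2-O(\eta).$$

For fixed $m$, the vector $\phi+m$ is uniform when φ is. The inner average is thus the average of $\Theta(\beta_w)$ over $W$, with the $\beta_w$ formed from $\bar t^m$. Lemma 2 yields

$$Z\ge(\Theta_0-\kappa\sqrt\delta)^2-O(\eta). \tag{12}$$

Now suppose that $(a_u,\ell_w)$ satisfies every edge. Send class $(m,u,a_u)$ to hub $m$ and every other label class to its home satellite. For $j=(w,\phi)$ we then have $H_{jm}=\chi(\phi_{\ell_w}+m)$, so that $\sum_m\sqrt{H_{jm}}=q\Theta_1$. Define

$$s^*_{0m}=\epsilon_0,\qquad s^*_{jm}=\epsilon_j\sqrt{H_{jm}}/\Theta_1\quad(1\le j\le T).$$

Send filler $j$ to hub $m$ at rate $s^*_{j-1,m}-s^*_{jm}$. This is non-negative when $\theta\sqrt\kappa\le1$, and these rates have the correct total because $\sum_ms^*_{jm}=q\epsilon_j$.

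The label classes place load $1-\epsilon_0$ on each hub. Hence $s_{jm}$ is $s^*_{jm}$ less the load of $d_1,\dots,d_j$, and that load is at most $\kappa T\zeta\le\kappa\theta\epsilon_T$. It follows that $s_{jm}=\{1-O(\eta)\}s^*_{jm}>0$. The case $j=T$ shows that the hubs are stable, and their total cost is

$$\{1+O(\eta)\}\frac{\Theta_1}{qT}\sum_{j,m}\sqrt{H_{jm}}=\Theta_1^2+O(\eta).$$

Each satellite is an $M/M/1$ queue with service rate ν and arrival rate $\nu-\zeta$, so its mean work is below $1/\zeta$. The satellites therefore cost at most $q\eta$ in all, and

$$Z^*\le\Theta_1^2+O(\eta). \tag{13}$$

Choose η so small that, by inequality (10), the bound (12) exceeds $K'$ times the bound (13). If the network has no feasible routing, which linear programming detects, the game does not have value 1. Otherwise the cost of the routing returned by an algorithm with guarantee $K'$ decides the problem in (H1). □

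## 5. Stations without feed-back

Theorem 4 of Dacre *et al.* (1999) concerns generic classes with no feed-back and one service rate at each station. We show that a second rate is enough to force a loss which is polynomial in the ratio of the rates.

*Theorem 4.* Let ε > 0 and let κ be sufficiently large. Consider networks with no dedicated traffic, feed-back or side-constraints, in which the service rates at each station take at most two values, with ratio at most κ. Rates and holding costs may differ between stations. Unless P = NP, no polynomial time algorithm has guarantee $\kappa^{1/4-\varepsilon}$ on this family.

*Proof.* We may assume that ε < 1/4. Let $L\ge16$ be the largest power of 2 with $L^2\le\kappa$. Apply (H2) with $\delta'=1/L$, and put $\delta=L^{\varepsilon-1}$. Write $\omega_e>0$ for the edge probabilities and $\omega_u$, $\omega_w$ for their marginals.

*The network.* There is a station $(u,a)$ of *speed* $\omega_u$ for each $u\in U$ and $a\in[L]$, and a station $(w,\ell)$ of speed $\omega_w$ for each $w\in W$ and $\ell\in[L]$. Each class has a *size* and a *work rate*, as tabulated below. Its arrival rate is its work rate divided by its size. At a permitted station its service rate is the speed divided by its size.

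| Class | Size | Work rate | Permitted stations |
|---|---|---|---|
| $u\in U$ | $L^4$ | $\omega_u/2$ | $(u,a)$, $a\in[L]$ |
| $(e,a)$, where $e=(u,w)$ | $L^2$ | $\omega_e$ | $(u,a)$ and $(w,\pi_e(a))$ |
| $w\in W$ | $1$ | $\omega_w(L-\frac12-\frac4L)$ | $(w,\ell)$, $\ell\in[L]$ |

The speeds sum to $2L$ and the work rates to $2L-4/L$. At $(u,a)$ call size $L^4$ long and size $L^2$ short. At $(w,\ell)$ call size $L^2$ long and size 1 short.

At a station $i$ of speed $\omega_i$, give the index set $G$ a weight equal to $\omega_i$ times the short service rate. With long load $x_i$, short load $z_i$ and slack $s_i$, this set contributes the cost

$$\omega_i(L^2x_i+z_i)/s_i. \tag{14}$$

The classes which are not permitted at station $i$ are given the short service rate there and form a second index set. By equation (2), its cost is at least a positive multiple of their arrival rates. We can therefore choose its weight, of polynomial length, so that any routing of cost at most $L^4$ sends at most a fraction $L^{-2}$ of each class to stations where it is not permitted.

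*Games of value at least $1-1/L$.* Take an optimal labelling and send class $u$ to $(u,a_u)$. Of class $(e,a)$, send to $(w,\pi_e(a))$ the fraction $\frac12+\frac1L$ if $a=a_u$, and $L^{-2}$ otherwise. The remainder goes to $(u,a)$. Station $(u,a_u)$ has slack $1/L$, and the other stations of $u$ have slack $L^{-2}$ and no long load. By expression (14), the stations of $U$ cost at most $2L^3$ in total.

At the $L$ stations of a vertex $w$, the long loads sum to at most $\frac12+\frac2L$. The long loads and slacks together sum to $\frac12+\frac4L\le1$. Thus the slacks sum to at least $2/L$, and class $w$ can be routed to divide them in any proportions.

Let $\delta_w$ be the conditional probability that an edge at $w$ is unsatisfied. The long loads at the stations other than $(w,\ell_w)$ sum to at most $\delta_w+1/L$. Hence

$$\sum_\ell\sqrt{1+L^2x_{w\ell}}\le L+L\sum_\ell\sqrt{x_{w\ell}}\le2L+L\sqrt{1+L\delta_w}\le3L\sqrt{1+L\delta_w}.$$

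Take slacks proportional to $\sqrt{1+L^2x_{w\ell}}$. The stations of $w$ then cost at most $\frac92\omega_wL^3(1+L\delta_w)$. Since $\sum_w\omega_w\delta_w\le1/L$, we obtain

$$Z^*\le11L^3. \tag{15}$$

The same routing is feasible for any labelling, so every one of these networks has a feasible routing.

*Games of value at most δ.* We claim that every feasible routing has

$$Z\ge L^3\delta^{-1/2}/1100. \tag{16}$$

The right-hand side is below $L^4$, so we may suppose that $Z\le L^4$. Discard all traffic sent where it is not permitted. This lowers the cost and leaves $\sum_i\omega_is_i\le4/L+2/L$. With $\alpha=\sum_i\omega_i\sqrt{x_i}$, inequality (7) gives

$$Z\ge L^3\alpha^2/6. \tag{17}$$

Call station $i$ *heavy* if $x_i\ge1/(64\alpha^2)$ and *light* otherwise. The light stations together receive long work at rate at most $\sum_i\omega_i\sqrt{x_i}/(8\alpha)=1/8$.

The stations of $U$ receive long work at total rate at least $3/8$. Stability of $(u,a)$ forces the classes $(e,a)$, for edges $e$ at $u$, to send work at rate at least $\omega_u(x_{ua}-L^{-2})$ to the stations of $W$, where it is long work. Sum this over the heavy stations $(u,a)$ and remove what reaches light stations. The classes $(e,a)$ whose two permitted stations are both heavy then have total work rate at least

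$$\frac38-\frac18-\frac1L\ge\frac18.$$

Equivalently,

$$\sum_e\omega_e\,\#\{a:(u,a)\text{ and }(w,\pi_e(a))\text{ are heavy}\}\ge\frac18. \tag{18}$$

The long loads at a vertex $u$ sum to at most $\frac12$. By stability, those at a vertex $w$ sum to at most $\frac12+\frac5L\le1$. Each vertex therefore has at most $64\alpha^2$ heavy stations.

Label each vertex independently and uniformly from its heavy stations, and arbitrarily if there are none. Inequality (18) shows that $\delta\ge\frac18(64\alpha^2)^{-2}$. Thus $\alpha^2\ge1/(64\sqrt{8\delta})$, and inequality (17) proves the claim (16).

The ratio of the bounds (16) and (15) is $L^{(1-\varepsilon)/2}/12100$. Since $L>\sqrt\kappa/2$, this exceeds $\kappa^{1/4-\varepsilon}$ for large κ. An algorithm with that guarantee would decide the problem in (H2). □

## 6. Comments and open problems

Theorems 1 and 3 identify $K(\kappa)$ as the approximation threshold for load balancing across Klimov stations, provided that P ≠ NP. Treating the costs as though they were convex, through the surrogate $\tilde Z$, is therefore optimal in the worst case among all polynomial time methods.

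The networks of theorem 3 are extreme. Their spare capacity is exponentially small and their parameters span exponentially many orders of magnitude. Their dispersion is bounded over feasible routings, as definition 1 requires, but not class by class. Theorem 2 avoids these features at the price of side-constraints. Neither result conflicts with good performance of heuristics on typical data.

Two questions remain. Without feed-back or side-constraints, we have located the best exponent of κ only between 1/4 and 1/2. Secondly, theorems 3 and 4 use stations which differ in their rates and holding costs. For identical stations without side-constraints, corollary 1 gives the exact guarantee of the even split, but we do not know how far an efficient algorithm can improve on it.
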